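# Belief Propagation for Bipartite Maximum Weight b-Matching with a Nearly Optimal Number of Message Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-product belief propagation (BP) is known to find a unique maximum weight b-matching of the complete $n\times n$ bipartite graph with $O(n^3w^*/\epsilon)$ message updates, where $w^*$ is the largest absolute weight and $\epsilon$ is the gap to the second best solution. We prove that $O(n^2\log n\cdot w^*/\epsilon)$ updates suffice, for every $b$ and for arbitrary real weights. The graphical model, the update rule and the decision rule are the standard ones, and only the order of the updates is new. We also show that every order requires $\Omega(n^2w^*/\epsilon)$ updates in the worst case, so our bound is optimal up to one logarithmic factor.

## 1 INTRODUCTION

Weighted b-matching is among the few problems for which belief propagation (BP) on a graph with many short loops is provably exact. Huang and Jebara [11] showed that, when the optimum is unique, BP finds it in $O(nw^*/\epsilon)$ iterations. An iteration updates $2n^2$ messages, so the work is cubic in $n$ even when $w^*/\epsilon$ is regarded as a constant.

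This cost matters in applications such as resource allocation and nearest neighbor classification, where the graph is dense and $n$ is large. A sharper analysis of the same iteration cannot remove it, because the number of synchronous iterations is tight up to a constant factor [10].

We show that most of the updates can be skipped. In our schedule a message is recomputed only when it would pass a threshold set by its receiver. A node with many nearly tied messages may place this threshold further away. The beliefs then become correct after the work of $O(\log n\cdot w^*/\epsilon)$ iterations, which replaces the factor $n$ in the theorem of [11] by $\log n$. The schedule does not need to know $\epsilon$, and it stops with a certificate of optimality.

Section 2 reviews earlier convergence results and the ideas we borrow. Section 3 recalls the graphical model and defines the schedule. Section 4 proves convergence and bounds the number of updates. Section 5 accounts for the cost of scheduling and proves the lower bound. Section 6 lists the remaining questions.

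## 2 BELIEF PROPAGATION

Bayati, Shah and Sharma [3] proved the $O(nw^*/\epsilon)$ iteration bound for $b=1$, and [11] extended it to all $b$. Bayati et al. [2] and Sanghavi et al. [15] treated general graphs whose linear programming relaxation is tight. The analysis in [2] also covers asynchronous schedules, but it asks that every message be updated on the order of $nw^*/\epsilon$ times. On the complete bipartite graph, all of these results give $O(n^3w^*/\epsilon)$ updates in the worst case. Holldack [10] showed that synchronous BP can need this many.

Other analyses assume random weights. Salez and Shah [14] showed that a bounded number of iterations nearly solves the random assignment problem, and Brunsch et al. [7] gave smoothed bounds. Huang and Jebara [12] made each iteration cheaper and obtained $O(n^{2.5})$ time in the expected case, with the worst case still cubic. Outside BP, interior point methods solve dense instances with polynomially bounded integer weights in nearly quadratic time [6]. Our results concern BP, and we do not claim a faster algorithm than these.

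Several of our ingredients have precedents. Choosing updates by how much they change a message is the idea of residual BP [9]. The connection between BP and the auction algorithm [5] is due to [3], and the levels defined below act like auction prices with no bid increment. Dynamic shortest path algorithms [4, 13] allow a node with many relevant neighbors to keep proportionally staler information.

Our proof also needs a cycle with a small sum of out-degrees (Lemma 1.5). For equal out-degrees this follows from a theorem of Chvátal and Szemerédi [8]. The version for unequal degrees in [1] bounds the number of edges of the cycle instead, so we prove the form we need. The proof uses region growing, in the spirit of [16].

## 3 THE b-MATCHING GRAPHICAL MODEL

Let $G=(U,V,E)$ be the complete bipartite graph with $|U|=|V|=n$, and let $1\le b\le n-1$. Edge $\{x,y\}$ has real weight $w_{xy}=w_{yx}$, and $w^*=\max|w_{xy}|$. A b-matching is a set $M$ of edges meeting every node exactly $b$ times. Its weight $\mathcal W(M)$ is the sum of its edge weights. (In the notation of [11], $w=2A$.) Throughout, $u\in U$ and $v\in V$, while $x$ and $y$ may lie on either side.

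The model of [11] gives each node $x$ a variable $X_x$ that ranges over the sets of $b$ neighbors of $x$. Let $\psi(X_x,X_y)$ be $1$ if the two variables agree on whether $\{x,y\}$ is used, and $0$ otherwise. The distribution is

$$\Pr(X)\propto\prod_{\{x,y\}\in E}\psi(X_x,X_y)\prod_x\exp\Big(\tfrac12\sum_{y\in X_x}w_{xy}\Big).$$

### 3.1 THE MAX-PRODUCT ALGORITHM

As shown in [11], the max-product message from $x$ to $y$ is determined by a single ratio $\hat\mu_{xy}$. In terms of $h_{xy}=\frac12w_{xy}+\log\hat\mu_{xy}$, one *update* is

$$h_{xy}\leftarrow w_{xy}-\big(b\text{th largest of }h_{y'x},\ y'\ne y\big).\tag{1}$$

The belief of $y$ is maximized by the $b$ neighbors $x$ with the largest $h_{xy}$. We use the standard start $h_{xy}=w_{xy}$, as in [2].

A change of sign makes the update monotone. Define

$$z_{uv}=h_{uv},\quad z_{vu}=-h_{vu},\qquad a_{uv}=w_{uv},\quad a_{vu}=-w_{uv},\qquad r_u=b,\quad r_v=n-b.$$

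Then $a_{yx}=-a_{xy}$ and $\sum_x r_x=n^2=|E|$. The start is $z=a$, and (1) becomes

$$z_{xy}\leftarrow a_{xy}+\big(r_x\text{th smallest of }z_{y'x},\ y'\neq y\big).\tag{2}$$

We say that a matched edge is *owned* by its endpoint in $U$, and an unmatched edge by its endpoint in $V$. A b-matching is then a choice of owners in which every $y$ owns $r_y$ edges. Node $y$ maximizes its belief by owning the $r_y$ edges with the smallest incoming $z_{xy}$. For any two b-matchings and any numbers $p_x$,

$$\mathcal W(M)-\mathcal W(M')=\sum\,(a_{xy}+p_x-p_y),\tag{3}$$

where the sum is over the edges $\{x,y\}$ owned by $x$ in $M$ and by $y$ in $M'$. The $p$ terms cancel because each node gives up as many edges as it gains.

### 3.2 A LAZY SCHEDULE OF MESSAGE UPDATES

Define the *level* of $y$, the *offer* from $x$ to $y$, and the *surplus* of $y$ below $\lambda$ by

$$p_y=\max\big\{0,\ (r_y+1)\text{th smallest of the }z_{xy}\big\},$$
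$$o_{xy}=a_{xy}+p_x,\qquad s_y(\lambda)=|\{x:z_{xy}<\lambda\}|-r_y.$$

For $\lambda>0$, we have $s_y(\lambda)\ge1$ exactly when $p_y<\lambda$.

Given a step size $\theta>0$, node $y$ *posts a bar* as follows. For $k=1,2,4,\dots$, let $\ell_k$ be the least multiple of $k\theta$ strictly above $p_y$. The node takes the first $k$ with $s_y(\ell_k)\le k$. It sets its *scale* to $k_y=k$ and its *bar* to $\lambda_y=\ell_k$.

Surpluses are less than $n$, so $k_y<2n$. At the moment of posting,

$$k_y/2<s_y(\lambda_y)\le k_y.\tag{4}$$

For $k_y=1$ the left inequality holds because $\ell_1>p_y$. Otherwise it holds because $k_y/2$ was rejected and $\ell_{k_y}\ge\ell_{k_y/2}$.

The message from $x$ to $y$ is *due* if $z_{xy}<\lambda_y\le o_{xy}$. The *lazy schedule* is the following procedure.

1. Set $z=a$ and $\theta=w^*/n$. Every node posts a bar.
2. While some node has level zero, take one of two actions.
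   - If some message is due, choose any due $z_{xy}$ and update it by (2). If now $s_y(\lambda_y)\le k_y/4$, node $y$ posts a new bar.
   - If no message is due, halve $\theta$. Every node posts a new bar.
3. Return the maximizers of the beliefs.

A *phase* is the part of the run that uses one value of $\theta$.

## 4 PROOF OF CONVERGENCE

Assume, as in [11], that the maximum weight b-matching $M_G$ is unique, and let

$$\epsilon=\mathcal W(M_G)-\max_{M\neq M_G}\mathcal W(M).$$

Since $0<b<n$, some two nodes of $U$ have different sets of partners in $M_G$. They can exchange one partner each, so $\epsilon\le4w^*$.

**Theorem 1.** *However the due messages are chosen, the lazy schedule halts after each node has received at most*

$$512\,\frac{nw^*}{\epsilon}\,\lceil\log_24n\rceil$$

*updates. At that point every belief has a unique maximizer, which is the node's set of partners in $M_G$. In total, BP makes $O(n^2\log n\cdot w^*/\epsilon)$ updates.*

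Subtracting a constant from all weights changes neither $M_G$ nor $\epsilon$. We may therefore take $w^*$ to be half the range of the weights. The range is the parameter used in [11].

The proof has four steps. We first show that messages only increase, and that the beliefs are optimal once all levels are positive. Next we bound the levels until that time. This bounds the number of updates in a phase. Finally, if no message were due at a small $\theta$, we could change $M_G$ along a cycle at a cost below $\epsilon$, which limits the number of phases.

*Proof.* We start with the invariants of the schedule.

**Lemma 1.1.** *Each update raises $z_{xy}$ to $o_{xy}$, so messages and levels never decrease. Before and after each action in Step 2, all adjacent $x,y$ satisfy*

$$a_{xy}\le z_{xy}\le o_{xy},\tag{5}$$
$$k_y/4<s_y(\lambda_y)\le k_y,\qquad p_y<\lambda_y\le p_y+k_y\theta.\tag{6}$$

*Proof.* We use induction. Initially (5) holds because levels are nonnegative. By (4), (6) holds whenever $y$ has just posted.

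Suppose $z_{xy}$ is due. Then $a_{xy}+p_x>z_{xy}\ge a_{xy}$, so $p_x>0$. Hence $p_x$ is the $(r_x+1)$th smallest message into $x$. Also $a_{xy}+p_x\ge\lambda_y>p_y$, so (5) gives

$$z_{yx}\le p_y-a_{xy}<p_x.\tag{7}$$

Deleting $z_{yx}$ from the messages into $x$ therefore leaves $p_x$ as the $r_x$th smallest, and (2) returns $o_{xy}$.

No offer decreases, so (5) is preserved. Only the level and surplus of $y$ can change. If $y$ keeps its bar, its surplus still exceeds $k_y/4$ and is thus at least $1$, which gives $p_y<\lambda_y$. The upper bounds in (6) persist because the surplus has fallen and the level has not. □

Say that $y$ *claims* the edge $\{x,y\}$ if $z_{xy}<p_y$. A node $y$ of positive level claims at most $r_y$ edges. By (5),

$$p_y\le a_{xy}+p_x\quad\text{whenever $y$ does not claim }\{x,y\}.\tag{8}$$

**Lemma 1.2.** *An edge with an endpoint of positive level is claimed by at least one of its endpoints. If all levels are positive, the beliefs have unique maximizers, and these form a maximum weight b-matching.*

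*Proof.* Suppose first that neither message on $\{x,y\}$ has been updated. If the edge is unclaimed, then $p_x+p_y\le a_{yx}+a_{xy}=0$, so both levels are zero. Otherwise, let the latest update on the edge be from $x$ to $y$. Then $x$ claimed the edge at that time, by (7). Since then $z_{yx}$ has not changed and $p_x$ has not decreased, so $x$ still claims it.

Now let all levels be positive. All $n^2$ edges are claimed, and there are at most $\sum_yr_y=n^2$ claims. So each edge is claimed exactly once, and each $y$ claims exactly $r_y$ edges. Taking the claimants as owners defines a b-matching $M$.

The messages into $y$ on its claimed edges are strictly smaller than all the others, so $M$ gives the unique maximizer of each belief. By (8), every term of (3) is nonnegative for every $M'$. Hence $M$ is optimal. □

The output is thus correct whenever the schedule halts. To bound the work, we first bound the levels.

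**Lemma 1.3.** *While some level is zero, every level is at most $4w^*$.*

*Proof.* For $j\ge0$, let $L_j=\{x:p_x\le jw^*\}$, $\alpha_j=|L_j\cap U|$ and $\beta_j=|L_j\cap V|$. Each node $y$ outside $L_j$ claims at most $r_y$ edges. So at least $\sum_{x\in L_j}r_x$ edges are claimed by no node outside $L_j$.

By Lemma 1.2, such an edge has an endpoint in $L_j$. Its other endpoint either lies in $L_j$ or does not claim it, and so by (8) lies in $L_{j+1}$. Counting these edges gives

$$b\alpha_j+(n-b)\beta_j\le\alpha_j\beta_{j+1}+\alpha_{j+1}\beta_j-\alpha_j\beta_j.\tag{9}$$

For $j=0$ the left side is positive, so some edge has both ends in $L_1$. Thus $\alpha_1\beta_1>0$. For $j=1$, inequality (9) then forces $\beta_2>b$ or $\alpha_2>n-b$.

If $\beta_2>b$, then by (5) every $u$ has at least $r_u+1$ incoming messages of value at most $3w^*$. So $p_u\le3w^*$. All messages into $V$ are then at most $4w^*$, and so are the levels in $V$. The case $\alpha_2>n-b$ is symmetric. □

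**Lemma 1.4.** *In a phase with step $\theta$, a node receives at most $k$ updates under any one pair $(k,\lambda)$ of scale and bar. It receives at most $(4w^*/\theta)\lceil\log_24n\rceil$ updates in the whole phase.*

*Proof.* For fixed $\lambda$, the surplus $s_y(\lambda)$ never increases. It is at most $k$ when $(k,\lambda)$ is first posted. By (6) it is at least $1$ before each update under that pair, and each such update lowers it by one. This proves the first statement, even if the pair is posted several times.

A bar under which an update occurs was posted at a level in $[0,4w^*]$, by Lemma 1.3. At scale $k$ there are at most $4w^*/(k\theta)+1$ such bars. The scales are powers of two below $2n$, so the number of updates is at most

$$\sum_k k\Big(\frac{4w^*}{k\theta}+1\Big)\le\frac{4w^*}{\theta}\lceil\log_22n\rceil+4n.$$

Since $\theta\le w^*/n$, the last term is at most $4w^*/\theta$. □

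It remains to show that $\theta$ never becomes very small. By (6), a node tolerates an error proportional to its surplus. We therefore need a cycle along which the surpluses have a small sum.

**Lemma 1.5.** *Let $H$ be a directed graph on $N$ nodes, without loops or parallel arcs, in which every out-degree $d(y)$ is at least $1$. Then $H$ has a directed cycle $C$ with $\sum_{y\in C}d(y)<4N$.*

*Proof.* Call a nonempty set $S$ *full* if each $y\in S$ has at least $d(y)|S|/N$ out-neighbors in $S$. The set of all nodes is full. Let $S$ be a full set of minimum size $\sigma$. As there are no loops, $\sigma\ge2$.

A nonempty proper subset $B$ of $S$ is not full. So some $y\in B$ has fewer than $d(y)|B|/N$ out-neighbors in $B$, and hence more than $d(y)(\sigma-|B|)/N$ in $S\setminus B$.

Fix a root $x\in S$ and start from $B=\{x\}$. While $|B|\le(\sigma+1)/2$, choose such a $y$ and add to $B$ its out-neighbors in $S\setminus B$. Each step adds more than $d(y)(\sigma-1)/(2N)$ nodes, and at most $\sigma-1$ nodes are added in all. The out-degrees of the chosen nodes therefore sum to less than $2N$.

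Give every arc leaving a node $y$ the length $d(y)$. Each added node is reached from $x$ by a path whose arcs leave distinct chosen nodes. So more than $(\sigma-1)/2$ other nodes of $S$ are at distance less than $2N$ from $x$.

Over all roots, this gives more than $\sigma(\sigma-1)/2$ ordered pairs, so some pair of nodes occurs in both orders. The two paths form a closed walk of length less than $4N$, and this walk contains the required cycle. □

We now rule out the following situation.

**Contradiction 1.** *At some test in Step 2, $\theta\le\epsilon/(32n)$ and no message is due.*

Write $s_y=s_y(\lambda_y)\ge1$. Node $y$ has $r_y+s_y$ neighbors $x$ with $z_{xy}<\lambda_y$, and it owns only $r_y$ edges in $M_G$. We can therefore choose $s_y$ of these neighbors $x$ such that $x$ owns $\{x,y\}$ in $M_G$. Draw an arc from $y$ to each of them. This defines a directed graph $H$ on $2n$ nodes with out-degrees $s_y$.

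For an arc from $y$ to $x$, the message $z_{xy}$ is below the bar but not due, so $o_{xy}<\lambda_y$. By (6),

$$a_{xy}+p_x-p_y<k_y\theta<4\theta s_y.\tag{10}$$

Lemma 1.5 gives a cycle $C$ in $H$ with $\sum_{y\in C}s_y<8n$. Its arcs use distinct edges of $G$, because an edge has only one owner. Transfer each of these edges to its other endpoint. Every node of $C$ loses one edge and gains one, so we obtain a b-matching $M'\ne M_G$. By (3) and (10),

$$\epsilon\le\mathcal W(M_G)-\mathcal W(M')<4\theta\sum_{y\in C}s_y<32n\theta\le\epsilon,$$

which is impossible.

Thus $\theta$ is halved only when it exceeds $\epsilon/(32n)$. It starts at $w^*/n\ge\epsilon/(4n)$, so it always exceeds $\epsilon/(64n)$. There are finitely many phases, and

$$\sum_{\text{phases}}\frac1\theta<\frac{128n}{\epsilon}.\tag{11}$$

Combining (11) with Lemma 1.4 gives the stated number of updates. In particular the schedule halts, and by Lemma 1.2 it returns $M_G$. □

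Uniqueness was needed only to bound the phases. On any instance with $w^*>0$, halting certifies that the output is optimal.

## 5 THE COST OF CONVERGENCE

We next show that due messages can be found without scanning the graph, and that no schedule can use many fewer updates.

### 5.1 RUNNING TIME ANALYSIS

We count arithmetic, comparison and rounding of real numbers at unit cost.

**Theorem 2.** *The lazy schedule can be run, including all bookkeeping, in time*

$$O\big(n^2(b+\log n)\log n\cdot w^*/\epsilon\big).$$

*Proof.* By an *operation* we mean an $O(\log n)$ time step on a heap or a balanced search tree. Fix a phase and let $Q=w^*/\theta\ge n$. Each node receives $O(Q\log n)$ updates by Lemma 1.4. We show that the phase takes $O(n(b+\log n)Q)$ operations, and the theorem then follows from (11).

All structures are rebuilt at the start of the phase with $O(n^2)$ operations. We stop as soon as the last level becomes positive, so the bookkeeping only meets levels in $[0,4w^*]$.

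*Bars.* Each node keeps its incoming messages in a search tree with subtree sizes. A level or a surplus then costs one operation, and posting at scale $k$ costs $O(k)$ operations. By (4), a bar of scale $k$ that is replaced within the phase has received more than $k/4$ updates. Hence the scales posted by one node sum to $O(Q\log n)$. By Lemma 1.4, each pair $(k,\lambda)$ is also replaced at most three times. So a node posts $O(\sum_k(Q/k+1))=O(Q)$ bars.

*Messages into $U$.* When $u$ posts, at most $b+k_u$ messages $z_{vu}$ lie below its bar. No other message can become due under this bar. For each of these messages, $u$ places an alarm with key $\lambda_u-a_{vu}$ in a heap at $v$. As soon as $p_v$ is at least the key, the alarm moves to a list of due messages. An alarm is withdrawn when its message is updated or the bar is replaced. Summed over the bars of $u$, this takes $O(bQ+Q\log n)$ operations.

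*Messages into $V$.* Call $z_{uv}$ *live* if $p_u>0$ and $u$ claims $\{u,v\}$. The proof of Lemma 1.1 shows that every due message into $V$ is live. At most $b$ messages out of $u$ are live at once, and $z_{uv}$ stops being live only when $z_{vu}$ is updated. So the messages out of $u$ have $O(b+Q\log n)$ live periods in total. Newly live messages are found by a range query in the tree of $u$.

For each live message, the tree of $v$ stores the rounded offer $\theta\lfloor o_{uv}/\theta\rfloor$, together with subtree maxima of these values. Bars are multiples of $\theta$, so rounding does not affect whether a message is due. One query over the messages below $\lambda_v$ therefore finds a due message if there is one. We repeat this query after each change to the tree or the bar of $v$, and keep a list of the nodes where it succeeds.

Node $u$ keeps its live messages in a heap, keyed by the level at which the rounded offer next changes. If $p_u$ rises by $\delta$ during a live period, the rounded offer changes at most $\delta/\theta+1$ times. These rises sum to at most $4bw^*$ over all live periods at $u$. So this part also takes $O(bQ+Q\log n)$ operations for each $u$. □

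With $w^*/\epsilon$ constant, as in [11], the running time is $O(n^2(b+\log n)\log n)$ in place of $O(bn^3)$. Exchanging the roles of $U$ and $V$ in the proof replaces $b$ by $n-b$.

### 5.2 A LOWER BOUND FOR ALL SCHEDULES

The following bound holds even for a schedule that knows $M_G$ in advance. It concerns the start $h=w$ used in Theorem 1, and the instance has weights of both signs.

**Theorem 3.** *Let $n\ge48$, $1\le b\le n-1$ and $\omega\ge6\eta>0$. There is an instance with $w^*\le\omega$ and $\epsilon\ge\eta$ on which every sequence of updates (1) takes at least $n^2\omega/(2304\,\eta)$ steps before $M_G$ maximizes all beliefs.*

We force the optimum to use a very light edge. The messages must drift a long way before this edge is selected, and each small drift takes $\Omega(n^2)$ updates.

*Proof.* Negating $w$ and $h$ turns BP for b-matchings into BP for their complements, which are $(n-b)$-matchings. We may therefore assume $b\le n/2$.

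Choose $S\subset U$ and $T\subset V$, each of size $\sigma=\lceil2n/3\rceil$, and let $g=\lceil b/2\rceil-1$. Fix a $g$-regular bipartite graph between $S$ and $T$. The remaining edges between $S$ and $T$ are *light*, and all other edges of $G$ are *heavy*. Every node has at least $b+\Delta$ heavy edges, where

$$\Delta=n-\sigma+g-b\ge\frac n3-\frac b2-2\ge\frac n{24}.$$

A b-matching has $b\sigma$ edges at $S$. At most $b(n-\sigma)\le b\sigma/2$ of them avoid $T$, and at most $g\sigma<b\sigma/2$ are heavy edges into $T$. So every b-matching contains a light edge.

Let $M$ be a b-matching with the fewest light edges. Put $\gamma=\eta/2$ and $c=\omega-\gamma$. Give heavy edges weight $c$ and light edges weight $-\omega$, and then add $\gamma$ to each edge of $M$. Any other b-matching has at least as many light edges and misses at least two edges of $M$. Hence $M_G=M$, $\epsilon\ge\eta$ and $w^*\le\omega$.

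Let $\tilde w=w-c$. This is $0$ or $\gamma$ on heavy edges and at most $2\gamma-2\omega$ on light edges, and it is positive only on edges of $M$. Define $m$ by $h_{xy}=\tilde w_{xy}-m_{xy}+c/2$. Then every $m_{xy}$ starts at $-c/2$, and (1) becomes

$$m_{xy}\leftarrow b\text{th largest of }\tilde w_{y'x}-m_{y'x},\quad y'\ne y.\tag{12}$$

For $j\ge0$, let $q_j=c/2+j\gamma$. Let $t_j$ be the index of the first update that produces a value below $-q_j$, with $t_j=\infty$ if there is none. Since $\tilde w\le\gamma$, no value exceeds $q_{j+1}$ up to and including update $t_j$.

**Lemma 3.1.** *If $t_{j+2}$ is finite, then $t_{j+2}-t_j\ge\Delta^2$.*

*Proof.* We use two consequences of (12).

(A) *If an update produces $m_{xy}<-q$, then at least $\Delta$ messages into $x$ exceed $q$ at that moment.* Node $x$ has at least $b+\Delta-1$ heavy neighbors $y'\ne y$. At most $b-1$ of them have $\tilde w_{y'x}-m_{y'x}\ge-q$, and the rest have $m_{y'x}>q$.

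(B) *If an update before $t_{j+2}$ produces a message out of $y$ above $q_{j+2}$, then all $b$ partners $x'$ of $y$ in $M$ have $m_{x'y}<-q_{j+1}$ at that moment.* At least $b$ neighbors $x'$ have $\tilde w_{x'y}-m_{x'y}>q_{j+2}$. As $m_{x'y}\ge-q_{j+2}$, each of them has $\tilde w_{x'y}>0$. So they are exactly the partners of $y$, and $m_{x'y}<\gamma-q_{j+2}=-q_{j+1}$.

Apply (A) to update $t_{j+2}$. It gives $\Delta$ nodes on one side, each of which earlier produced a message above $q_{j+2}$. Since $M$ is $b$-regular, these nodes together have at least $\Delta$ partners. By (B), each partner produced a message below $-q_{j+1}$ before $t_{j+2}$. By (A), each partner then had $\Delta$ incoming messages above $q_{j+1}$. These are at least $\Delta^2$ distinct messages, and each was updated between $t_j$ and $t_{j+2}$. □

Let $j$ be the largest even integer with $(j+1)\eta<\omega$. Then $j\ge\omega/\eta-3\ge\omega/(2\eta)$.

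Before update $t_j$, the quantity $\tilde w-m$ is at most $2\gamma-2\omega+q_j$ on light edges and at least $-q_{j+1}$ on heavy edges. The first bound minus the second is $(j+1)\eta-\omega<0$. Every node has at least $b$ heavy edges, so no maximizer of any belief contains a light edge. But $M_G$ contains one. At least $t_j$ updates are therefore needed, and Lemma 3.1 gives

$$t_j\ge\frac j2\,\Delta^2\ge\frac{n^2\omega}{2304\,\eta}.\qquad\square$$

## 6 CONCLUSION

With the lazy schedule, ordinary max-product solves bipartite b-matching with $O(n^2\log n\cdot w^*/\epsilon)$ updates whenever the optimum is unique. This improves the previous worst-case bound by a factor of order $n/\log n$. From the standard start, no schedule can improve it by more than a further factor of order $\log n$.

Our bounds measure total work, and they do not reduce the number of parallel rounds. We have not optimized the constants or evaluated the schedule experimentally.

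Three questions remain. The first is whether the logarithm in Theorem 1 can be removed. The second concerns the bookkeeping: the number of updates is bounded independently of $b$, but the time bound is nearly quadratic only when $b$ or $n-b$ is small. The third is whether a comparable number of updates per edge suffices on sparse graphs, where our count per node is too coarse.

## References

[1] R. Aharoni, E. Berger, M. Chudnovsky, H. Guo, and S. Zerbib. Non-uniform degrees and rainbow versions of the Caccetta-Häggkvist conjecture. arXiv:2110.11183, 2021.

[2] M. Bayati, C. Borgs, J. Chayes, and R. Zecchina. Belief propagation for weighted b-matchings on arbitrary graphs and its relation to linear programs with integer solutions. *SIAM Journal on Discrete Mathematics*, 25(2), 2011.

[3] M. Bayati, D. Shah, and M. Sharma. Max-product for maximum weight matching: Convergence, correctness, and LP duality. *IEEE Transactions on Information Theory*, 54(3):1241–1251, 2008.

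[4] A. Bernstein. Deterministic partially dynamic single source shortest paths in weighted graphs. In *Proc. ICALP*, 2017.

[5] D. P. Bertsekas. The auction algorithm: A distributed relaxation method for the assignment problem. *Annals of Operations Research*, 14:105–123, 1988.

[6] J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. In *Proc. FOCS*, 2020.

[7] T. Brunsch, K. Cornelissen, B. Manthey, and H. Röglin. Smoothed analysis of belief propagation for minimum-cost flow and matching. arXiv:1211.3299, 2012.

[8] V. Chvátal and E. Szemerédi. Short cycles in directed graphs. *Journal of Combinatorial Theory, Series B*, 35:323–327, 1983.

[9] G. Elidan, I. McGraw, and D. Koller. Residual belief propagation: Informed scheduling for asynchronous message passing. In *Proc. UAI*, 2006.

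[10] M. Holldack. Max-product for maximum weight matching – revisited. arXiv:1805.06282, 2018.

[11] B. Huang and T. Jebara. Loopy belief propagation for bipartite maximum weight b-matching. In *Proc. AISTATS*, pages 195–202, 2007.

[12] B. Huang and T. Jebara. Fast b-matching via sufficient selection belief propagation. In *Proc. AISTATS*, pages 361–369, 2011.

[13] M. Probst Gutenberg and C. Wulff-Nilsen. Decremental SSSP in weighted digraphs: Faster and against an adaptive adversary. In *Proc. SODA*, 2020.

[14] J. Salez and D. Shah. Belief propagation: An asymptotically optimal algorithm for the random assignment problem. *Mathematics of Operations Research*, 34(2):468–480, 2009.

[15] S. Sanghavi, D. Malioutov, and A. Willsky. Belief propagation and LP relaxation for weighted matching in general graphs. *IEEE Transactions on Information Theory*, 57(4), 2011.

[16] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15(2):281–288, 1995.
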